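# The Price of Fusion in World Models: Tight Worst-Case Bounds for Posteriors That Add Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A world model learns through its posterior, which turns each frame into a latent state. The Lucid World Model (LucidWM) of Wen et al. (2026) replaces the posterior network by a sum of two evidence vectors, one read from the state and one from the frame alone. We ask how much this fusion can cost. We score a model by its squared reconstruction error $D$ plus $\beta$ times its KL dynamics loss $R$, and let every network be an arbitrary function. If some model attains $(D,R)$, the best loss of fused models with a joint prior is at most $(\sqrt D+\sqrt{\beta R})^2$, in every dimension and over every horizon. Our main result is a matching worst-case lower bound. It holds asymptotically, on worlds with losses of order $L$, for all fused models with $o(L)$ variables or $e^{o(L)}$ classes in total. Within these sizes, the worst-case price of fusion is exactly a factor of two. With a factorised prior and polynomially many classes the price is unbounded: on an explicit world with $k$-bit frames, a standard model has loss $O(\log k)$ and every such fused model has loss $\Omega(k)$.

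## 1 Introduction

A world model compresses each frame into a latent state and learns to predict that state from the past. The compression is done by a posterior. In DreamerV3 (Hafner et al., 2025) the posterior reads the frame together with the state, so it can describe a frame relative to what was expected.

LucidWM (Wen et al., 2026) gives this up in exchange for an account of uncertainty. Its transition head reports evidence for each latent class, a second head reports evidence from the frame alone, and the posterior adds the two. Wen et al. prove that this fusion cannot increase the model's doubt (their Prop. 6). They also recover the standard head and return as special cases of theirs (their Prop. 1 and Cor. 1).

They do not compare what the two posteriors can represent, and the comparison is not immediate. By raising its own evidence, the state can switch off a variable or drown out chosen classes, and it can adapt these choices along the trajectory. We show that two obstacles survive this freedom.

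**(i) A frame alone does not say which part of it is signal.** The posterior must encode signal and noise together. Learning the signal quickly means paying for noise, and learning it slowly means reconstructing badly in the meantime.

**(ii) A frame alone does not say whether it is a surprise.** The posterior must encode a routine frame as fully as an unexpected one. A prior that predicts each variable separately cannot recover the waste.

We make three contributions, all for the loss $D+\beta R$ with unrestricted networks.

1. With a joint prior, one fixed fused posterior comes within a factor arbitrarily close to two of every model (Thm. 1).
2. This factor, and the finer bound $(\sqrt D+\sqrt{\beta R})^2$, are optimal among fused models with sublinearly many variables or subexponentially many classes, whatever their prior (Thm. 2).
3. With a factorised prior and polynomially many classes, the fused loss can be exponential in the standard loss (Thm. 3).

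## 2 Preliminaries and Related Work

**World models.** A *world* is a joint law of actions and frames $(a_1,x_1,\dots,a_T,x_T)$. Actions are real vectors, and frames lie in a finite set $\mathcal X\subset[-1,1]^n$. The *state* $s_t=(a_{\le t},z_{<t})$ holds all that a model has before frame $t$ arrives.

A *model* consists of a prior $p(z\mid s)$, a posterior $q(z\mid s,x)$ and a decoder $\hat x(s,z)$, with $z$ in a finite set. All three are arbitrary measurable functions. Given the data, the latents are drawn in order as $z_t\sim q(\cdot\mid s_t,x_t)$. With $\hat x_t=\hat x(s_t,z_t)$ and $\beta>0$, the losses are

$$
D=\sum_t\mathbb E\|x_t-\hat x_t\|^2,\qquad R=\sum_t\mathbb E\,\mathrm{KL}\big(q(\cdot\mid s_t,x_t)\,\|\,p(\cdot\mid s_t)\big),\qquad \mathcal L=D+\beta R. \tag{1}
$$

Clipping only helps, so decoders take values in $[-1,1]^n$.

A *standard* model has $G$ variables of $K$ classes. Its prior and posterior both factorise over the variables, and each prior factor mixes in a fixed uniform share $\varepsilon\in(0,1)$.

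**Fusion.** A model is *fused* if its posterior is a product of factors

$$
q_g(i\mid s,x)=\frac{\alpha_{g,i}(s)+e_{g,i}(x)}{A_g(s)+S_g(x)}=(1-\theta_g)\,P_g(i\mid s)+\theta_g\,\hat p_g(i\mid x). \tag{2}
$$

Here $\alpha_g,e_g\ge0$ have totals $A_g,S_g$, not both zero, and directions $P_g,\hat p_g$. The direction of a zero vector is taken to be uniform. The observation's share is $\theta_g=S_g/(A_g+S_g)$.

Eq. (2) covers the cumulative and averaging fusion of Subjective Logic (Jøsang, 2016), and factorised encoders that read only the frame. The prior of a fused model is arbitrary unless we say otherwise.

LucidWM is the case $\alpha_g=e^{\rm pred}_g(s)+W/K$, with $W>0$ fixed. Its prior has factors $(1-u)\,e^{\rm pred}_g/S+u/K$, where $S$ is the total of $e_g^{\rm pred}$ and $u=\max\{W/(W+S),\varepsilon\}$. The total $S_\varepsilon=W(1-\varepsilon)/\varepsilon$ gives the standard prior. LucidWM also adds a nonnegative regulariser to the loss. Our lower bounds remain true with it, and our upper bounds omit it.

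**Coding without the decoder's knowledge.** For one frame and a posterior that ignores the state, Eq. (1) is the Lagrangian of the problem of Wyner and Ziv (1976). Zamir (1996) used additive noise to bound its rate loss by half a bit per dimension. Zamir, Kochman and Erez (2008) give a half-bit bound for causal coding. For a $64\times64\times3$ frame, half a bit per dimension is 6144 bits, while a $32\times32$ latent holds 160.

Our bounds do not depend on the dimension. Thm. 1 combines Zamir's comparison with a discrete form of the link between information and estimation error (Duncan, 1970; see also El Alaoui and Montanari, 2022). The main new work is in the lower bounds, which borrow three ideas:

- Hypercontractivity limits information flow (Ahlswede and Gács, 1976). Hadar et al. (2019) prove a related limit under interaction.
- A short message says little about a random entry of a long list (Kremer, Nisan and Ron, 1999).
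- A fixed-rate code for a mixed source must provide for its worst component (Han, 2003).

**Restricted posteriors.** Daunhawer et al. (2022) prove a gap for multimodal autoencoders whose posterior is a mixture with fixed weights. In Eq. (2) the weights depend on both inputs and the decoder reads the state, so their bound does not apply. Micheli et al. (2024) find empirically that conditioning a tokeniser on the past saves tokens. We know of no earlier tight bound for fusion along a trajectory.

## 3 Method

We first bound the price of fusion from above (Sec. 3.1), then match the bound (Sec. 3.2), and finally restrict the prior (Sec. 3.3). Sec. 4 builds the hard worlds, and the appendices hold the proofs.

### 3.1 Sensing through weak coins

For each pixel $x_i$, flip $m$ coins with values $\pm1$ and mean $\sigma x_i$. This posterior is fused, with $\alpha=(1-\sigma,1-\sigma)$ and $e=\sigma(1+x_i,1-x_i)$. It does not depend on the world.

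> **Theorem 1 (Upper bound).** Let some model attain $(D,R)$ on a world. Let $b>0$, let $m>2b$ be an integer, and put $\sigma^2=2b/m$.
>
> (i) With a suitable joint prior and decoder, the coin posterior on $mn$ binary variables attains
> $$R'\le R+\frac{bD}{1-\sigma^2},\qquad D'\le\frac{R'}b .$$
> (ii) The infimum of $\mathcal L$ over fused models is at most $(\sqrt D+\sqrt{\beta R})^2$.
>
> (iii) The infimum over LucidWM models with one variable and unrestricted $K$ is at most $(\sqrt D+\sqrt{\beta R})^2+\beta T\ln\frac1{1-\varepsilon}$.

**Example.** The choice $b=1/\beta$ gives $D'+\beta R'\le2(D+\beta R)/(1-\sigma^2)$. With $\beta=1$ and 100 coins per pixel, one posterior is within a factor $2.05$ of every model on every world.

### 3.2 Paying along the trajectory

The coins make no use of the state. In the worst case, fusion has no better use for it.

Call a sequence of models, indexed by $L$, *narrow* if $q(z\mid s,x)=Q_{v(s)}(z\mid x)$, where $v$ takes at most $e^{\chi}$ values and $1\le\chi=e^{o(L)}$. The state may then send the posterior a message of any subexponential length at every step.

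> **Theorem 2 (Matching lower bound).** Fix $d,r,\beta,\eta>0$. There are an integer $T$ and worlds indexed by $L\to\infty$, each with $T+1$ frames of $L^2$ pixels, such that:
>
> (i) a standard model with $O(L)$ binary variables has $D\le(d+o(1))TL$ and $R\le(r+o(1))TL$;
>
> (ii) every sequence of fused models with $G=o(L)$ or $\ln(GK)=o(L)$, with any prior and decoder, has
> $$\mathcal L\ \ge\ \Big[\big(\sqrt d+\sqrt{\beta r}\big)^2-\eta-o(1)\Big]\,TL;$$
> (iii) the same bound holds for every narrow sequence.

When $G=o(L)$, the number of classes is unrestricted. Part (iii) covers any fusion operator, provided the transition head hands it $e^{o(L)}$ bits.

> **Corollary 1.** Within the sizes of Thm. 2(ii), and with the prior unrestricted, the asymptotic worst-case ratio of the best fused loss to the best standard loss is two, over worlds with polynomially many pixels in $L$.

Indeed, $d=\beta r$ gives the lower bound. The example above gives the upper bound with polynomially many binary variables.

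### 3.3 Predicting each variable separately

Thm. 1 uses a joint prior or one very large variable. LucidWM's transition head has neither, and then no constant factor holds.

> **Theorem 3 (Factorised priors).** Let $k,C\ge2$ be integers with $kC^9\le2^k$. There is an explicit one-step world, with $2k$-bit actions and $2^k$ frames, such that:
>
> (i) a standard model with $k+1$ binary variables has $D=0$ and $R\le\ln(8kC^9)$;
>
> (ii) every fused model with a factorised prior, $GK\le C$ and $D\le k$ has $R\ge k\ln2-\ln k-12$.

For $C$ polynomial in $k$, the two losses are $O(\log k)$ and $\Omega(k)$. Copying the frame's $k$ bits under a uniform prior costs $k\ln2$. So (ii) is tight for $C\ge2k$, and the fused model gains almost nothing from predicting at all.

The next statement locates the cause of both gaps.

> **Proposition 1 (What removes the price).** The loss of any standard model is a limit of losses of LucidWM models if either (i) the observation evidence may also read the state, or (ii) there are finitely many actions and $G$ is unrestricted.

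In (i) evidence still adds, so fusion still cannot increase the doubt. The price comes from keeping the two sources separate in a latent of limited size.

## 4 Hard Worlds

### 4.1 Signals that look like noise

**Labels.** Fix $\mu>0$ and integers $T,m\ge2$, to be chosen in App. C.5. Put

$$
c=\frac r{\mu m},\qquad B_i=\mu\ln\frac mi\quad(1\le i<m).
$$

At each step $k\le T$, the labels $\ell=(k,i)$ are born, and they stay alive afterwards. The value $J_\ell$ is a uniform string of $\lceil LcB_i/\ln2\rceil$ bits. The list $\mathbf J$ of all values has entropy

$$
H(\mathbf J)=TL\,r_m+O(1),\qquad r_m=\frac rm\ln\frac{m^m}{m!}\le r,
$$

and $r_m\to r$ as $m\to\infty$.

**Frames.** Let $n=L^2$ and $\mathcal X=([-1,1]\cap\frac1n\mathbb Z)^n$. For each $t\le T$, each living label $\ell$ and each possible value $j$, draw a codeword $U_{t,\ell}(j)\sim\mathcal N(0,\frac cLI_n)$. Draw noise $N_t\sim\mathcal N(0,\frac dLI_n)$. Labels, codewords and noise are all independent.

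The action $a_t$ lists the codewords of step $t$. The frame $x_t$ is the point of $\mathcal X$ nearest to

$$
N_t+\sum_{\ell\text{ alive}}U_{t,\ell}(J_\ell).
$$

At step $T+1$ the action is constant. The last frame writes each bit of $\mathbf J$ as $\pm1$ on its own block of $\lceil\sqrt L\rceil$ pixels, and is zero elsewhere.

**In words.** A posterior that sees the codebook reads a new label at once. To a fused posterior, the codeword is more Gaussian noise. The thresholds $B_i$ are quantiles of an exponential law, which removes any advantage from observing in bursts. The last frame forces the model to learn almost every label bit eventually.

### 4.2 Surprises that look routine

Let $M$ be the least power of two with $M\ge kC^9$, and fix a set $\mathcal J\subseteq\mathbb F_{2^k}$ of size $M$. The action is a uniform pair $(a,a')\in\mathbb F_{2^k}^2$.

With probability $1-1/k$ the step is *routine*, and the outcome is $a+a'j$ for a uniform $j\in\mathcal J$. Otherwise it is a *surprise*, and the outcome is uniform in $\mathbb F_{2^k}$, independently of the action. The frame writes each of the outcome's $k$ bits as $\pm1$ on its own block of $k^2$ pixels.

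## 5 Conclusion

Under Eq. (1), restoring a posterior that reads state and frame together can improve LucidWM by an unbounded factor at polynomial latent size. A joint prior over enough variables caps the improvement at two, and no fused posterior of the sizes in Thm. 2 lowers that cap.

These are worst-case statements about what a model can represent. They do not address optimisation, reward prediction or the benchmarks of Wen et al. The actions in Sec. 4.1 are exponentially long, and Thm. 2 does not cover latents with both $G=\Omega(L)$ and $GK=e^{\Omega(L)}$.

## Appendix A. Notation and standard facts

Logarithms are natural, and $y_+=\max(y,0)$. The symbols $O_P$ and $o_P$ denote orders in probability as $L\to\infty$, with the other parameters of the world fixed. Symbols introduced inside a proof are local to it.

**(F1)** The step-$t$ term of $R$ is at least $I(x_t;z_t\mid s_t)$. Equality holds when the prior is the true law of $z_t$ given $s_t$.

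**(F2)** If $z\sim q$ and $p$ is any distribution, Markov's inequality gives $\Pr[\ln\frac{q(z)}{p(z)}<-y]\le e^{-y}$. Hence $\mathbb E(\ln\frac qp)_+\le\mathrm{KL}(q\|p)+1$.

**(F3)** Suppose a frame writes $k$ bits as $\pm1$ on blocks of $w$ pixels. Guess each bit by the sign of the decoder's sum over its block. A wrong guess costs squared error at least $w$. If the expected fraction of wrong guesses is at most $\delta\le\frac12$, Fano's inequality and concavity bound the conditional entropy of the bits by $kh_2(\delta)$, where $h_2$ is the binary entropy.

**(F4) Gaussian hypercontractivity** (Nelson, 1973; O'Donnell, 2014, Sec. 11.1). Let $Y,U$ be centred Gaussian vectors whose coordinate pairs are i.i.d. and jointly Gaussian with correlation $\rho\ge0$. Let $\gamma_1,\gamma_2\in(0,1)$ satisfy $\rho^2\le(1/\gamma_1-1)(1/\gamma_2-1)\le1$. Then for all $f,g\ge0$,
$$\mathbb E[f(Y)^{\gamma_1}g(U)^{\gamma_2}]\le(\mathbb Ef(Y))^{\gamma_1}(\mathbb Eg(U))^{\gamma_2}.$$

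## Appendix B. Why weak coins are enough

**Proof of Theorem 1.** *Idea.* Each coin carries information in proportion to the error that remains. The competing model supplies a predictor of the coins, which bounds their total information.

Let $\kappa(y\mid x)$ be the law of the coins, and let $s'_t=(a_{\le t},y_{<t})$. Take the true law of $y_t$ given $s'_t$ as the prior, and $\mathbb E[x_t\mid s'_t,y_t]$ as the decoder.

The negative entropy of a $\pm1$ coin has second derivative $1/(1-u^2)$ in its mean $u$. So coins with means $u,u'\in[-\sigma,\sigma]$ satisfy

$$
\tfrac12(u-u')^2\le\mathrm{KL}\le\frac{(u-u')^2}{2(1-\sigma^2)}. \tag{3}
$$

*Reconstruction.* Reveal the coins of step $t$ one at a time. Let $\mathcal F$ consist of $s'_t$ and the coins revealed so far. If the next coin belongs to pixel $i$, then by Eq. (3) its conditional information about $x_t$ is at least

$$
\tfrac{\sigma^2}2\,\mathbb E\big(x_{t,i}-\mathbb E[x_{t,i}\mid\mathcal F]\big)^2\ \ge\ \tfrac{\sigma^2}2\,\mathbb E\big(x_{t,i}-\mathbb E[x_{t,i}\mid s'_t,y_t]\big)^2 .
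$$

Summing over coins and steps, and using (F1), gives $R'\ge bD'$.

*Dynamics.* Using the given model, define

$$
\nu(y_{1:T}\mid a_{1:T})=\sum_{z_{1:T}}\prod_tp(z_t\mid s_t)\,\kappa(y_t\mid\hat x_t).
$$

Under $\nu$, the law of $y_{\le t}$ depends only on $a_{\le t}$. Its successive conditionals are therefore functions of $s'_t$, and they form a valid prior. By (F1),

$$
R'\le\mathbb E\,\mathrm{KL}\Big(\prod_t\kappa(\cdot\mid x_t)\,\Big\|\,\nu(\cdot\mid a_{1:T})\Big).
$$

For fixed data, these two laws are the $y$-marginals of $\prod_tq(z_t\mid s_t,x_t)\kappa(y_t\mid x_t)$ and $\prod_tp(z_t\mid s_t)\kappa(y_t\mid\hat x_t)$. Data processing, the chain rule and Eq. (3) give

$$
R'\le R+\sum_t\mathbb E\,\mathrm{KL}\big(\kappa(\cdot\mid x_t)\,\|\,\kappa(\cdot\mid\hat x_t)\big)\le R+\frac{bD}{1-\sigma^2}.
$$

This proves (i). For (ii), let $m\to\infty$ and take the infimum of $(1/b+\beta)(R+bD)$ over $b$.

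*One variable.* Merge the coins into one variable. Use prediction evidence $S_\varepsilon\Pr(y_t=\cdot\mid s'_t)$ and observation evidence $\Lambda\kappa(\cdot\mid x)$. The resulting prior is at least $1-\varepsilon$ times the previous one, which costs at most $\ln\frac1{1-\varepsilon}$ per step. As $\Lambda\to\infty$, the posterior tends to $\kappa$ uniformly. The losses converge because the prior is at least $\varepsilon/K$ and the frames are bounded. This proves (iii). ∎

**Proof of Proposition 1.** For (i), reproduce the standard prior with prediction evidence of total $S_\varepsilon$. Use observation evidence $\Lambda q_g(\cdot\mid s,x)$, and let $\Lambda\to\infty$ as above.

For (ii), the standard model has finitely many states. Give each state $s'$ its own block of variables, with observation evidence $\Lambda q_g(\cdot\mid s',x)$. When the simulated state is $s$, block $s$ receives the prediction evidence of (i) and supplies the simulated latent. Every other block receives uniform evidence of total $\Lambda^2$. Its prior is then uniform and its posterior tends to uniform, so its cost vanishes. ∎

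## Appendix C. Why the state cannot lower the price

We prove Thm. 2 on the world of Sec. 4.1.

| step | result | where |
|---|---|---|
| reduction | a fused model is almost narrow | Lemma 1 |
| bill | the dynamics loss pays for all labels, plus noise | Lemma 2 |
| speed | labels are learned only as fast as noise is paid for | Lemma 3 |
| delay | an unlearned label costs its energy at every step | Lemma 4 |
| schedule | no timing of the payments beats the bound | App. C.5 |

There are $e^{O(L)}$ codewords and noise vectors. By Bernstein's inequality, Gaussian tails and a union bound, the following event $\mathcal G$ has probability $1-e^{-\Omega(L)}$:

- Any two distinct vectors have inner product $O(\sqrt L)$.
- Each squared norm is within $O(\sqrt L)$ of its mean, $cL$ or $dL$.
- The unrounded frames lie in $[-1,1]^n$, so rounding moves them by at most $1/L$ in norm.

**Proof of Theorem 2(i).** Use one binary variable for each label bit born at a step, with a uniform prior. For each newborn label, the posterior writes $\arg\max_j\langle x_t,U_{t,\ell}(j)\rangle$. At the last step the posterior equals the prior. Thus $R=H(\mathbf J)$.

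The decoder outputs the clipped sum of the codewords named so far, and at the last step it writes out the stored bits. On $\mathcal G$ every label is read correctly. The error is then at most $dL+O(\sqrt L)$ for $t\le T$, and zero at the last step. Off $\mathcal G$ it is at most $4n$ per step, which contributes $o(1)$ in expectation. ∎

### C.1 A fused model is almost narrow

> **Lemma 1.** For every sequence of fused models as in Thm. 2(ii), there is a narrow sequence whose loss is larger by at most $o(L)$.

*Proof.* *Remove the state's classes.* This step is needed only when $G=o(L)$. Sample Eq. (2) in two stages. With probability $\theta_g$, draw $y_g\sim\hat p_g(\cdot\mid x)$ and set $z_g=y_g$. Otherwise leave $y_g$ blank, and draw $z_g\sim P_g(\cdot\mid s)$ using an independent seed.

The vector $y_t$ is determined by $z_t$ and the set of blanks. Hence

$$
I(x_t;y_t\mid s_t)\le I(x_t;z_t\mid s_t)+G\ln2 .
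$$

Use $y_t$ as the latent, with prior $\Pr(y_t\mid s_t)$. The old states, latents and reconstructions can be computed from the new ones and the seeds. By (F1), the loss averaged over seeds grows by $o(L)$. Fix seeds for which the loss is at most its average. The posterior now depends on the state only through $A_1,\dots,A_G$.

*Group the states.* Let $h=2Gn$. For each $g$, let $v(s)$ record the vector $(\lfloor h\theta_g(s,x)\rfloor)_{x\in\mathcal X}$. All its coordinates are nonincreasing in the single number $A_g(s)$, so it takes at most $h|\mathcal X|+1$ values.

In the case $\ln(GK)=o(L)$, let $v(s)$ also record every $\lfloor hKP_g(i\mid s)\rfloor$. Since $\ln|\mathcal X|=n\ln(2n+1)$, in both cases the logarithm of the number of values of $v$ is $e^{o(L)}$.

Put $Q_v(z\mid x)=\inf_{s:v(s)=v}q(z\mid s,x)$. Within a group, $\theta_g$ varies by at most $1/h$, and each recorded $P_g(i\mid s)$ by at most $1/(hK)$. The infimum of each factor thus has mass at least $1-2/h$. So $Q_v(\cdot\mid x)$ has mass at least $1-1/n$.

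*Stop on the remainder.* The new posterior is $Q_v$, with the missing mass on a symbol "stop". The new prior puts half its mass on "stop" and half on the old prior. From a stop onward the decoder outputs zero, and all later priors and posteriors are concentrated on "stop". This takes one more value of $v$.

Given the data, a history without a stop is no more likely than before. A stop has probability at most $(T+1)/n$, and $\|x_t\|^2\le n$. So $D$ grows by $O(1)$.

Since $Q_v\le q$, the new KL at a state without a stop is at most $\ln2+\mathbb E_q(\ln\frac qp)_+$. By (F2), $R$ also grows by $O(1)$. ∎

It remains to prove Thm. 2(iii). Fix a narrow sequence. Any subsequence violating the bound has $\mathcal L=O(L)$, so we assume this. For $t\le T$ define

$$
\lambda_t=\ln\frac{q(z_t\mid s_t,x_t)}{\Pr(z_t\mid s_t,\mathbf J)},\qquad b_t=\frac{(\lambda_t)_+}{dL}.
$$

Thus $\lambda_t$ is the information that step $t$ spends on noise.

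### C.2 The dynamics loss pays for labels and noise

> **Lemma 2.** $R\ge TL\,r_m+dL\sum_{t\le T}\mathbb Eb_t-o(L)$. In particular $\mathbb Eb_t=O(1)$.

*Proof.* Given $(s_t,x_t)$, the latent $z_t$ is independent of $\mathbf J$. Therefore

$$
I(x_t;z_t\mid s_t)=I(\mathbf J;z_t\mid s_t)+I(x_t;z_t\mid s_t,\mathbf J).
$$

For $t\le T$ the second term equals $\mathbb E\lambda_t$, which is at least $dL\,\mathbb Eb_t-1$ by (F2). For $t=T+1$ it is nonnegative.

Each action is independent of the labels and the past. So the first terms sum to $I(\mathbf J;s_{T+1},z_{T+1})$. The last frame holds $\Theta(L)$ bits and $D=O(L)$, so (F3) applies with $\delta=O(L^{-1/2})$. This information is thus $H(\mathbf J)-o(L)$. Now apply (F1). ∎

### C.3 Labels are learned only as fast as noise

For a label $\ell$, let $w_t(j)=\Pr(J_\ell=j\mid s_t,z_t,\mathbf J_{-\ell})$, where $\mathbf J_{-\ell}$ lists all other labels. Let $w_0$ be uniform. Then $w_t$ is uniform until $\ell$ is born.

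> **Lemma 3.** If $\ell$ is alive at step $t\le T$, then
> $$\ln\frac{w_t(J_\ell)}{w_{t-1}(J_\ell)}\le cL\,b_t+o_P(L).$$

*Proof.* *Idea.* While the label is uncertain, the message $v$ is nearly independent of its true codeword. Hypercontractivity then compares signal and noise on each sample path.

*Apply Bayes' rule.* Condition throughout on $s_{t-1}$, $z_{t-1}$, $\mathbf J_{-\ell}$ and the step-$t$ codewords of the other labels. Then $J=J_\ell$ has law $w=w_{t-1}$. The label $J$, its codebook $U(\cdot)=U_{t,\ell}(\cdot)$ and $N=N_t$ are independent, and $v$ is a function of the codebook.

Put $U=U(J)$ and $Y=U+N$. The frame is a function of $Y$, so we can write $Q_v(z\mid x_t)=f_{v,z}(Y)$. For fixed $v,z$, and with $U'$ a fresh codeword, define

$$
g_{v,z}(u)=\mathbb E_Nf_{v,z}(u+N),\qquad \bar g_{v,z}=\mathbb E_{U'}\,g_{v,z}(U').
$$

The numbers $\bar g_{v,z}$ sum to one over $z$. Pairs with $\bar g_{v,z}=0$ have probability zero, and we omit them. At $z=z_t$ we have $\lambda_t=\ln(f_{v,z}(Y)/g_{v,z}(U))$. Put $\iota=\ln(g_{v,z}(U)/\bar g_{v,z})$. Bayes' rule and (F2) give

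$$
\ln\frac{w_t(J)}{w(J)}=\iota-\ln\frac{\Pr(z_t\mid U(\cdot))}{\bar g_{v,z_t}}\le\iota+O_P(1). \tag{4}
$$

*Decouple the message.* Let $\omega=1/(L\chi)$. If $w(J)>\omega$, the left side of Eq. (4) is at most $\ln(1/\omega)=o(L)$, as required.

For the other values, let $\Delta_j$ be the total variation distance between the law of $(v,U(j))$ and the product of its marginals. The codewords are independent, so Pinsker's inequality gives

$$
2\sum_j\Delta_j^2\le\sum_jI(U(j);v)\le H(v)\le\chi .
$$

By Cauchy–Schwarz,

$$
\sum_{j:\,w(j)\le\omega}w(j)\Delta_j\le\sqrt{\omega\chi/2}\le L^{-1/2}.
$$

Recall that $J$ is independent of the codebook, and that $(N,z_t)$ is generated from $(v,U)$ by a fixed kernel. On $\{w(J)\le\omega\}$ we may therefore bound probabilities for $(\iota,\lambda_t)$ as if $U$ were independent of $v$, with error at most $L^{-1/2}$.

*Compare signal and noise.* The vectors $Y,U$ have squared correlation $\rho^2=c/(c+d)$. Fix $\zeta>c/d$, and put $\gamma_1=1-\delta\zeta$ and $\gamma_2=\delta(1+\zeta)$. As $\delta\downarrow0$,

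$$
(1/\gamma_1-1)(1/\gamma_2-1)\to\frac\zeta{1+\zeta}\in(\rho^2,1).
$$

So (F4) applies for some $\delta>0$ that depends only on $\zeta,c,d$. Note that $\gamma_1+\gamma_2=1+\delta$. For each fixed $v$, with $U$ independent of it,

$$
\mathbb E\,e^{\delta(\iota-\zeta\lambda_t)}=\sum_z\bar g_{v,z}^{-\delta}\;\mathbb E\big[f_{v,z}(Y)^{\gamma_1}g_{v,z}(U)^{\gamma_2}\big]\le\sum_z\bar g_{v,z}=1 .
$$

Under the true law, Markov's inequality now gives

$$
\Pr\big[w(J)\le\omega,\ \iota>\zeta\lambda_t+\sqrt L\big]\le e^{-\delta\sqrt L}+L^{-1/2}.
$$

These bounds are uniform in the conditioning, so they hold without it. Finally $\zeta\lambda_t\le\zeta dL\,b_t$ and $b_t=O_P(1)$. Since $\zeta>c/d$ was arbitrary, Eq. (4) gives the claim. ∎

### C.4 An unlearned label costs its energy

Call a living label *hidden* at step $t$ if $w_t(J_\ell)\le1/L$. Let $n_t$ be the number of hidden labels.

> **Lemma 4.** For $t\le T$, $\ \|x_t-\hat x_t\|^2\ge L(d+c\,n_t)-o_P(L)$.

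*Proof.* Let $u=\hat x_t/\|\hat x_t\|$, with $u=0$ if $\hat x_t=0$. We show that $u$ is nearly orthogonal to the hidden codewords and to the noise.

*Hidden codewords.* Given $(s_t,z_t,\mathbf J_{-\ell})$, the vector $u$ and the codebook are fixed, and $J_\ell\sim w_t$. Suppose the codebook satisfies the bounds in $\mathcal G$. For suitable signs, with sums over $\{j:w_t(j)\le1/L\}$,

$$
\sum_j w_t(j)\,|\langle u,U_{t,\ell}(j)\rangle|\le\Big\|\sum_j\pm\, w_t(j)\,U_{t,\ell}(j)\Big\|\le\Big(\frac{O(L)}L+O(\sqrt L)\Big)^{1/2}.
$$

Hence $\mathbf 1[\ell\text{ hidden}]\,\langle u,U_{t,\ell}(J_\ell)\rangle=O_P(L^{1/4})$.

*Noise.* Given $(s_t,\mathbf J)$, the law of $(N_t,z_t)$ has density $e^{\lambda_t}$ with respect to the product of its marginals. Under the product, and given $z_t$, $\langle u,N_t\rangle$ is centred Gaussian with variance at most $d/L$. Therefore

$$
\Pr\big[|\langle u,N_t\rangle|>L^{1/4}\big]\le\Pr\big[\lambda_t>L^{5/4}\big]+2\exp\Big(L^{5/4}-\frac{L^{3/2}}{2d}\Big).
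$$

This tends to zero by Lemma 2.

*Combine.* Let $V$ be $N_t$ plus the true codewords of the hidden labels. Since $D=O(L)$ and $\|x_t\|=O_P(\sqrt L)$, we have $\|\hat x_t\|=O_P(\sqrt L)$. So $\langle\hat x_t,V\rangle=o_P(L)$.

On $\mathcal G$, both $\langle x_t,V\rangle$ and $\|V\|^2$ equal $L(d+c\,n_t)+O(\sqrt L)$. The claim follows from $\|x_t-\hat x_t\|^2\ge2\langle x_t-\hat x_t,V\rangle-\|V\|^2$. ∎

### C.5 No schedule beats the bound

**Proof of Theorem 2(ii) and (iii).** *Count the hidden labels.* Write $y_{k,t}=b_k+\dots+b_t$. For $\ell=(k,i)$, summing Lemma 3 gives

$$
\ln w_t(J_\ell)\le cL\,(y_{k,t}-B_i)+o_P(L).
$$

The number of labels and steps is fixed. So, with probability tending to one, every label $(k,i)$ with $B_i>y_{k,t}+\mu/m$ is hidden at step $t$.

This condition reads $i<m\,e^{-y_{k,t}/\mu-1/m}$. It holds for at least $m\,e^{-y_{k,t}/\mu}-2$ values of $i$.

In Lemma 4, the left side is nonnegative and $d+c\,n_t$ is bounded. The inequality therefore passes to expectations with error $o(L)$. Adding Lemma 2,

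$$
\frac{\mathcal L}L\ge T(d+\beta r_m)-\frac{2rT^2}{\mu m}+\mathbb E\Big[\beta d\sum_{t\le T}b_t+\frac r\mu\sum_{k\le t\le T}e^{-y_{k,t}/\mu}\Big]-o(1). \tag{5}
$$

*Bound the bracket on every path.* Put $\xi=\mu^{-1}\sqrt{r/(\beta d)}$. For a window $[k,t]$ of length $h$, use the tangent bound

$$
e^{-y/\mu}\ge e^{-h\xi}\,(1+h\xi-y/\mu).
$$

Each $b_t$ lies in at most $h$ windows of length $h$. Also $\sum_{h\ge1}he^{-h\xi}=(2\sinh(\xi/2))^{-2}\le\xi^{-2}$. After the substitution, the coefficient of $b_t$ is thus at least $\beta d-r/(\mu\xi)^2=0$.

Since $b_t\ge0$ and $r/\mu=\xi\sqrt{\beta dr}$, the bracket is at least

$$
\sqrt{\beta dr}\,\sum_{h=1}^T(T-h+1)\,\xi\,(1+h\xi)\,e^{-h\xi}.
$$

As $T\to\infty$, the sum divided by $T$ tends to

$$
\xi\sum_{h\ge1}(1+h\xi)e^{-h\xi}\ \ge\ \int_\xi^\infty(1+y)e^{-y}\,dy\ \ge\ 2-\xi .
$$

*Choose the parameters.* Take $\mu$ large, then $T$, then $m$. These choices depend only on $d,r,\beta,\eta$. Eq. (5) becomes

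$$
\frac{\mathcal L}{TL}\ge d+\beta r+2\sqrt{\beta dr}-\eta-o(1).
$$

This is (iii), and Lemma 1 gives (ii). ∎

**In words.** Observing at a steady intensity $b$ costs $\beta db$ per step in noise and about $r/b$ in labels not yet learned. The final bound holds on every sample path, so adapting the intensity to what has been learned does not help.

## Appendix D. Why a factorised prior cannot exploit routine

**Proof of Theorem 3.** *Idea.* To handle surprises, the variables must carry about $k$ bits on a uniform frame. Each variable, taken alone, behaves on routine frames as it does on uniform ones.

*The standard model.* Use $k+1$ binary variables with a uniform prior. The first says whether the outcome has the form $a+a'j$ with $j\in\mathcal J$. If it does, the posterior writes such a $j$ into $\log_2M$ variables and leaves the rest uniform. Otherwise it writes the outcome.

The second case has probability at most $1/k$. So $D=0$ and $R\le\ln M+2\ln2\le\ln(8kC^9)$.

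*Surprises force information.* Fix a fused model as in (ii). The state $s$ is the action. For a uniform frame passed through $q(\cdot\mid s,\cdot)$, let $I(s)$ be its mutual information with $z$, and $I_g(s)$ that with $z_g$. The variables are independent given the frame, so $\sum_gI_g(s)\ge I(s)$. Also $I(s)\le k\ln2$.

Given a surprise, the expected squared error is at most $kD\le k^2$. So (F3) applies with $\delta=1/k$, and

$$
\mathbb E\,I(s)\ge k\ln2-kh_2(1/k)\ge k\ln2-\ln k-1. \tag{6}
$$

Let $\hat I_g(s)$ be the analogue of $I_g(s)$ for a routine frame at $s$. The prior and posterior factorise, so the KL is a sum over variables. Applying (F1) to each variable on the routine branch,

$$
R\ge(1-1/k)\;\mathbb E\sum_g\hat I_g(s). \tag{7}
$$

*Split the information by class.* Let $\phi(u)=-u\ln u$. Since $\int_0^1\phi'(u)^2du=1$, Cauchy–Schwarz gives $|\phi(u)-\phi(u')|\le|u-u'|^{1/2}$ on $[0,1]$.

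Write $\mathsf E$ for the mean over uniform frames, and $\hat{\mathsf E}$ for the mean over routine frames at $s$. For $f:\mathcal X\to[0,1]$ put $\Psi(f)=\phi(\mathsf Ef)-\mathsf E\phi(f)$, and define $\hat\Psi$ likewise. Then

$$
I_g(s)=\sum_i\Psi\big(q_g(i\mid s,\cdot)\big),\qquad|\Psi(f)-\Psi(f')|\le2\,(\mathsf E|f-f'|)^{1/2}. \tag{8}
$$

The same two statements hold with hats.

*Cover all choices of the state.* By Eq. (2), $f=q_g(i\mid s,\cdot)$ depends on $s$ through only two numbers, $A_g(s)$ and $P_g(i\mid s)$.

Let $h=C^2$. For each $g$, the function $\theta(A,x)=S_g(x)/(A+S_g(x))$ is continuous and nonincreasing in $A\in[0,\infty]$. We set it to zero when $S_g(x)=0$. Choose $0=A^0\le\dots\le A^h=\infty$ so that each difference $\Delta^l=\theta(A^{l-1},\cdot)-\theta(A^l,\cdot)$ has $\mathsf E\Delta^l\le1/h$.

Pick $l,l'\in\{1,\dots,h\}$ with $A_g(s)\in[A^{l-1},A^l]$ and $|P_g(i\mid s)-l'/h|\le1/h$. Then

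$$
f'=\theta(A^l,\cdot)\,\hat p_g(i\mid\cdot)+\big(1-\theta(A^l,\cdot)\big)\,\frac{l'}h
\qquad\text{satisfies}\qquad|f-f'|\le\Delta^l+\frac1h .
$$

Over all $g,i,l,l'$, there are at most $3Ch^2$ functions $f'$, $\phi(f')$ and $\Delta^l$. They take values in $[0,1]$, and the family does not depend on $s$.

*Routine frames look uniform.* The $M$ points $a+a'j$ are uniform and pairwise independent. By Chebyshev's inequality, the two means of any one function in the family differ by more than $1/h$ with probability at most $h^2/(4M)$. So all the means agree to within $1/h$, except with probability at most $C^9/M\le1/k$.

When they agree, Eq. (8) gives

$$
|\Psi(f)-\hat\Psi(f)|\le2\sqrt{2/h}+\big(\sqrt{1/h}+1/h\big)+2\sqrt{3/h}\le\frac9C .
$$

Summing over at most $C$ classes, $\sum_g\hat I_g(s)\ge I(s)-9$. The exceptional states contribute at most $\ln2$ to $\mathbb E\,I(s)$. Eqs. (6) and (7) now give

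$$
R\ge(1-1/k)\,\big(k\ln2-\ln k-10-\ln2\big)\ge k\ln2-\ln k-12 .\qquad∎
$$
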